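# A Simpler Regret Proof for Martingale Mixture UCB Using One Projection Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the worst-case regret bound of Flynn, Reeb, Kandemir and Peters (2023) for the linear bandit algorithms CMM-UCB and AMM-UCB. The assumptions, constants and failure probability are unchanged. Existing analyses use one set of matrix identities to bound the confidence radius, and a separate elliptical potential lemma to sum the confidence widths. We show that a single inequality, which says that an orthogonal projection does not increase length, does both jobs. The same inequality replaces the change-of-measure argument used for more general mixture distributions, and removes two terms from the resulting bound.

## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an action and sees a noisy linear function of its features. An upper confidence bound (UCB) algorithm keeps a set of plausible parameters and plays the action that looks best for some member of this set. Flynn et al. (2023) built such sets from adaptive martingale mixtures. Their analysis culminates in an explicit $O(d\sqrt T\ln T)$ regret bound (their Theorem 7.6), which we call the main theorem.

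Once the sets are known to contain the true parameter, two tasks remain. One must show that the sets have a small radius, and that a small radius rules out many costly rounds. These tasks are usually treated with different tools.

In this work, both are handled by the following inequality. If the rows of $\Phi_t\in\mathbb R^{t\times d}$ are the first $t$ feature vectors and $\alpha>0$, then for all $y\in\mathbb R^t$ and $\theta\in\mathbb R^d$,

$$
y^\top K_t^{-1}y\ \le\ \|y-\Phi_t\theta\|^2+\alpha\|\theta\|^2,
\qquad K_t:=I+\Phi_t\Phi_t^\top/\alpha. \tag{1}
$$

When $y$ is the reward vector, (1) bounds the radius. When $y$ is a multiple of the last coordinate vector, (1) shows that regret in round $t$ forces $\det K_t$ to grow.

We prove the main theorem together with the tail bound, confidence sequence and analytic UCB on which it rests. Apart from textbook linear algebra and probability, we use only Ville's inequality. Statements 5.1–7.6 are numbered as in Flynn et al., and Appendices A–C contain the complete proofs.

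## 2 Related Work

The standard analysis of UCB algorithms for linear bandits is due to Dani et al. (2008) and Abbasi-Yadkori et al. (2011). It bounds each round's regret by a norm of the chosen feature vector, and sums these norms with the elliptical potential lemma. Srinivas et al. (2010) gave a version with $t\times t$ determinants. Flynn et al. (2023) and Flynn and Reeb (2025) follow this pattern.

Confidence sequences from martingale mixtures go back to Robbins (1970) and the work surveyed there. Kirschner et al. (2025) gave a short derivation of the ellipsoid of Flynn et al. from a ratio of Gaussian prior and posterior densities. Clerico et al. (2025) obtained such sets from online prediction. The shortest earlier proof of the main theorem that we know of is assembled from the ellipsoid of Kirschner et al. and the standard analysis. We compare with it in Sec. 7.3.

Several of our ingredients are known. Inequality (1) is the easy half of a ridge regression identity (Zhdanov and Kalnishkan, 2013, Theorem 1). The description of AMM-UCB by a sublevel set of the ridge objective is from Flynn and Reeb (2025). Russo and Van Roy (2014) and Huang et al. (2021) turn a disagreement between two plausible parameters into growth of a determinant, using the matrix determinant lemma. Our one-round estimate (10) can also be deduced from Lemma 12 of Abbasi-Yadkori et al. (2011). What we contribute is the derivation of both this estimate and the radius bounds from (1).

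## 3 Problem Statement and Background

In round $t$, the learner picks $a_t$ from a given set $\mathcal A_t$ and receives
$$r_t=x_t^\top\theta^*+\epsilon_t,\qquad x_t:=\phi(a_t)\in\mathbb R^d.$$
The feature map $\phi$ is known, as is a bound $\|\theta^*\|\le B$. All norms are Euclidean. Let $\mathcal H_t$ be generated by $a_1,r_1,\dots,a_t,r_t,a_{t+1}$. For a known $\sigma>0$, the noise satisfies

$$
\mathbb E[e^{\lambda\epsilon_t}\mid\mathcal H_{t-1}]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{2}
$$

If $a_t^*$ maximises $\phi(a)^\top\theta^*$ over $\mathcal A_t$, the regret in round $t$ is $\Delta_t=\phi(a_t^*)^\top\theta^*-x_t^\top\theta^*$. The cumulative regret is $\Delta_{1:T}=\sum_{t\le T}\Delta_t$.

We write $\mathbf r_t$ and $\boldsymbol\epsilon_t$ for the vectors of the first $t$ rewards and noise variables, so that $\mathbf r_t=\Phi_t\theta^*+\boldsymbol\epsilon_t$. At $t=0$, empty quadratic forms equal $0$ and empty determinants equal $1$. We fix $\delta\in(0,1]$.

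## 4 UCB Algorithms for Linear Bandits

Given compact convex sets $S_t\subset\mathbb R^d$ computed from the first $t$ rounds, LinUCB plays

$$
a_t\in\arg\max_{a\in\mathcal A_t}\ \max_{\theta\in S_{t-1}}\phi(a)^\top\theta. \tag{3}
$$

As usual, maxima over actions are assumed to be attained. If $S_{t-1}$ is empty, the action is arbitrary. This never happens on the events considered below.

## 5 Confidence Sequences from Martingale Mixtures

### 5.1 The General Tail Bound

In this subsection, $(\mathcal H_t)$ is any filtration. Let $Z_t:\mathbb R\to\mathbb R$ be adapted random functions. Let $\lambda_t\in\mathbb R$ and $\psi_t:\mathbb R\to\mathbb R$ be predictable, with
$$\ln\mathbb E[e^{\lambda_tZ_t(f)}\mid\mathcal H_{t-1}]\le\psi_t(f)\qquad\text{for all }f\in\mathbb R.$$
Random functions are jointly measurable, and conditional expectations are taken under a regular conditional law. Define
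$$M_t(f_1,\dots,f_t)=\exp\sum_{k\le t}\big(\lambda_kZ_k(f_k)-\psi_k(f_k)\big).$$
A sequence of distributions $P_t$ on $\mathbb R^t$ is *adaptive* if $P_t$ is $\mathcal H_{t-1}$-measurable and its first $t-1$ coordinates have law $P_{t-1}$.

**Theorem 5.1 (Tail bound).** *If $(P_t)$ is adaptive, then with probability at least $1-\delta$, we have $\int M_t\,dP_t\le1/\delta$ for all $t\ge1$.*

The proof in App. A.1 is that of Flynn et al., condensed to one display. We claim nothing new for this step.

### 5.2 Confidence Sequences for Linear Bandits

Return to the setting of Sec. 3. For $P_t=\mathcal N(\mu_t,\Sigma_t)$, put $J_t=I+\Sigma_t/\sigma^2$ and

$$
R_{\mathrm{MM},t}^2=(\mathbf r_t-\mu_t)^\top J_t^{-1}(\mathbf r_t-\mu_t)+\sigma^2\ln\det J_t+2\sigma^2\ln\tfrac1\delta. \tag{4}
$$

**Corollary 5.2 (Confidence sequence).** *For any action rule and any adaptive Gaussian sequence $(P_t)$, with probability at least $1-\delta$, we have $\|\boldsymbol\epsilon_t\|\le R_{\mathrm{MM},t}$ for all $t\ge0$. On this event, $\theta^*$ belongs to every set*
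$$\Theta_t=\{\theta:\ \|\mathbf r_t-\Phi_t\theta\|\le R_{\mathrm{MM},t},\ \ \|\theta\|\le B\}.$$

The proof in App. A.2 allows $\Sigma_t$ to be singular, as it is in the main theorem whenever $t>d$.

## 6 Martingale Mixture UCB Algorithms

*CMM-UCB* is rule (3) with $S_t=\Theta_t$.

*AMM-UCB* has a parameter $\alpha>0$. With $V_t=\Phi_t^\top\Phi_t+\alpha I$ and $\widehat\theta_t=V_t^{-1}\Phi_t^\top\mathbf r_t$, it chooses $a_{t+1}$ to maximise
$$\mathrm{AUCB}_t(a)=\phi(a)^\top\widehat\theta_t+R_{\mathrm{AMM},t}\,\|V_t^{-1/2}\phi(a)\|,$$
where
$$R_{\mathrm{AMM},t}^2=R_{\mathrm{MM},t}^2+\alpha B^2-\|\mathbf r_t\|^2+\mathbf r_t^\top\Phi_tV_t^{-1}\Phi_t^\top\mathbf r_t.$$

To treat the two algorithms together, define
$$F_t(\theta)=\|\mathbf r_t-\Phi_t\theta\|^2+\alpha\|\theta\|^2,\qquad E_t=\{\theta:\ F_t(\theta)\le R_{\mathrm{MM},t}^2+\alpha B^2\}.$$
The two constraints defining $\Theta_t$ give $\Theta_t\subseteq E_t$.

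**Theorem 6.1 (Analytic UCB).** *For every $\alpha>0$,*

$$
R_{\mathrm{AMM},t}^2=R_{\mathrm{MM},t}^2+\alpha B^2-\min F_t. \tag{5}
$$

*If $E_t$ is non-empty, then $\mathrm{AUCB}_t(a)=\max_{\theta\in E_t}\phi(a)^\top\theta\ge\sup_{\theta\in\Theta_t}\phi(a)^\top\theta$.*

The proof is in App. B. Thus AMM-UCB is rule (3) with $S_t=E_t$. The proof of the main theorem makes no further use of $V_t$ or $\widehat\theta_t$.

## 7 Regret Bounds

We first give bounds in terms of the observed data, and then worst-case bounds. The assumptions are those of Flynn et al.

**Assumption 7.1 (Noise).** Condition (2) holds.

**Assumption 7.2 (Parameter).** $\|\theta^*\|\le B$.

**Assumption 7.3 (Features).** $\|\phi(a)\|\le L$ for every action $a$.

**Assumption 7.4 (Expected rewards).** $|\phi(a)^\top\theta^*|\le C$ for every action $a$, where $C>0$.

### 7.1 Data-Dependent Regret Bounds

**Theorem 7.5.** *Let Assumptions 7.1 and 7.2 hold. Take any adaptive Gaussian sequence $(P_t)$ and any $\alpha>0$. On the event of Corollary 5.2, CMM-UCB and AMM-UCB each satisfy the following for all $T\ge1$.*

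*(a)* $\ \Delta_{1:T}\le\sum_{t\le T}2R_{\mathrm{AMM},t-1}\|V_{t-1}^{-1/2}x_t\|$.

*(b) If Assumption 7.4 also holds, then*
$$\Delta_{1:T}\le2\max\{C,R_{\mathrm{AMM},0},\dots,R_{\mathrm{AMM},T-1}\}\sqrt{T\log_2\det K_T}.$$

The proof is in App. C.1. Part (a) is the data-dependent bound of Flynn et al. We obtain it in passing, and use only part (b).

### 7.2 Data-Independent Regret Bounds

**Theorem 7.6 (Main theorem).** *Let Assumptions 7.1–7.4 hold. Take $c>0$, $P_t=\mathcal N(0,c\Phi_t\Phi_t^\top)$ and $\alpha=\sigma^2/c$. For each of CMM-UCB and AMM-UCB, with probability at least $1-\delta$, simultaneously for all $T\ge1$,*

$$
\Delta_{1:T}\le\frac2{\sqrt{\ln2}}\max\left\{C,\ \sigma\sqrt{d\ln\Big(1+\frac{cL^2T}{\sigma^2d}\Big)+\frac{B^2}c+2\ln\frac1\delta}\right\}\sqrt{dT\ln\Big(1+\frac{cL^2T}{\sigma^2d}\Big)}.
$$

*Proof sketch.* For these mixtures $J_t=K_t$, so (1) says that the quadratic term in (4) is at most $\min F_t$. By (5), the only data-dependent quantity left in the radius bound is $\ln\det K_t$. We bound it by the AM–GM inequality and apply Theorem 7.5(b).

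App. C.2 gives the full proof, and also proves the following extension. Write
$$G_t(\alpha)=d\ln\big(1+tL^2/(\alpha d)\big).$$

**Theorem 7.7 (General mixtures).** *Let Assumptions 7.1–7.4 hold. Take $P_t=\mathcal N(\Phi_t\theta_0,\sigma_0^2\Phi_t\Phi_t^\top)$, with $\theta_0\in\mathbb R^d$ and $\sigma_0>0$, and put $\beta=\sigma^2/\sigma_0^2$. For any $\alpha>0$ and either algorithm, with probability at least $1-2\delta$, for all $T\ge1$,*
$$\Delta_{1:T}\le\frac2{\sqrt{\ln2}}\max\{C,U_{T-1}\}\sqrt{T\,G_T(\alpha)},$$
*where*
$$U_t^2=\beta\|\theta^*-\theta_0\|^2+\alpha B^2+\sigma^2G_t(\beta)+\sigma^2G_t(\alpha)+4\sigma^2\ln\tfrac1\delta.$$

This strengthens the last theorem in App. D.2 of Flynn et al., whose squared radius exceeds $U_t^2$ by
$$\sigma^2d+2\sigma\sqrt\alpha\,\|\theta^*\|\sqrt{G_t(\alpha)+2\ln(1/\delta)}.$$

### 7.3 Comparison with Earlier Proofs

The first three rows below compare our proof with the shortest earlier route described in Sec. 2. The last row compares it with App. D.2 of Flynn et al.

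| Task | Earlier proof | This proof |
|---|---|---|
| Evaluate the mixture | Compute a Gaussian integral or posterior | Add two independent Gaussian vectors |
| Bound the radius defined by (4) | Woodbury and Weinstein–Aronszajn identities | (1) with $y=\mathbf r_t$ |
| Pass from radius to regret | Inverse-design norms, then the elliptical potential lemma via the matrix determinant lemma | (1) with $y\propto e_t$, the parallelogram law and Cramer's rule |
| Treat general mixtures | Donsker–Varadhan formula, Gaussian relative entropy, two trace lemmas, a residual expansion and a self-normalised bound | (1) with $y=\mathbf r_t-\Phi_t\theta_0$, and Corollary 5.2 again |

Both routes use Ville's inequality, optimism, a completed square, a telescoping determinant and AM–GM. The saving is that three exact matrix identities give way to one inequality with a two-line proof. The matrix that defines the radius also serves as the potential, so we never convert between $t\times t$ and $d\times d$ inverses or determinants.

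## 8 Conclusion

We proved the regret guarantee for CMM-UCB and AMM-UCB from one supermartingale and two applications of a projection inequality. A third application gave a sharper guarantee for general mixtures.

The simplification lies in the steps after Ville's inequality, and the rate is still $O(d\sqrt T\ln T)$. Theorem 7.5(b) holds for every adaptive Gaussian mixture, so any better bound on the radius would immediately give a better regret bound.

## A Proofs of the Tail Bound and the Confidence Sequence

We use Ville's inequality (Ville, 1939): a non-negative supermartingale $(N_t)$ with $N_0=1$ satisfies $\mathbb P(\exists t:N_t>1/\delta)\le\delta$.

### A.1 Proof of Theorem 5.1

Let $N_t=\int M_t\,dP_t$ and $N_0=1$. Since $P_t$ is $\mathcal H_{t-1}$-measurable, Tonelli's theorem, the condition on $\psi_t$ and the marginal condition give, in turn,
$$\mathbb E[N_t\mid\mathcal H_{t-1}]=\int\mathbb E[M_t\mid\mathcal H_{t-1}]\,dP_t\le\int M_{t-1}\,dP_t=N_{t-1}.$$
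Now apply Ville's inequality. ∎

### A.2 Proof of Corollary 5.2

Take $\lambda_t=\sigma^{-2}$, $Z_t(f)=(f-x_t^\top\theta^*)\epsilon_t$ and $\psi_t(f)=(f-x_t^\top\theta^*)^2/(2\sigma^2)$. This choice is allowed by (2). (Almost surely, (2) holds for all rational $\lambda$ at once, and hence for all real $\lambda$ by Fatou's lemma.) Since $2h\epsilon-h^2=\epsilon^2-(\epsilon-h)^2$,
$$M_t(\mathbf f)=\exp\frac{\|\boldsymbol\epsilon_t\|^2-\|\mathbf r_t-\mathbf f\|^2}{2\sigma^2}.$$

The sum of independent vectors with laws $P_t$ and $\mathcal N(0,\sigma^2I)$ has law $\mathcal N(\mu_t,\sigma^2J_t)$. Equating the two continuous expressions for its density gives, for every $y\in\mathbb R^t$,
$$\int e^{-\|y-\mathbf f\|^2/(2\sigma^2)}\,dP_t(\mathbf f)=(\det J_t)^{-1/2}\,e^{-(y-\mu_t)^\top J_t^{-1}(y-\mu_t)/(2\sigma^2)}.$$
Setting $y=\mathbf r_t$ and using (4), we get
$$\int M_t\,dP_t=\frac1\delta\exp\frac{\|\boldsymbol\epsilon_t\|^2-R_{\mathrm{MM},t}^2}{2\sigma^2}.$$
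Theorem 5.1 gives the claim for $t\ge1$, and the case $t=0$ is trivial. ∎

## B Proof of Theorem 6.1

Completing the square gives
$$F_t(\theta)=\|V_t^{1/2}(\theta-\widehat\theta_t)\|^2+\|\mathbf r_t\|^2-\mathbf r_t^\top\Phi_tV_t^{-1}\Phi_t^\top\mathbf r_t.$$
This proves (5). It also shows that a non-empty $E_t$ equals $\{\widehat\theta_t+R_{\mathrm{AMM},t}V_t^{-1/2}v:\|v\|\le1\}$. The maximum of $\phi(a)^\top\theta$ over this set is $\mathrm{AUCB}_t(a)$, and $\Theta_t\subseteq E_t$ gives the remaining inequality. ∎

## C Cumulative Regret Bounds

**Lemma C.1 (Projection inequality).** *Inequality (1) holds for all $\alpha>0$, $y\in\mathbb R^t$ and $\theta\in\mathbb R^d$.*

*Proof.* Let $W=[\,I,\ \alpha^{-1/2}\Phi_t\,]$ and $w=(y-\Phi_t\theta,\ \sqrt\alpha\,\theta)\in\mathbb R^{t+d}$, so that $Ww=y$ and $WW^\top=K_t$. The matrix $\Pi=W^\top(WW^\top)^{-1}W$ is symmetric and idempotent, so $y^\top K_t^{-1}y=w^\top\Pi w\le\|w\|^2$. ∎

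### C.1 Data-Dependent Regret Bound

*Proof of Theorem 7.5.* Fix an outcome in the event of Corollary 5.2 and a round $t\le T$. Either algorithm follows (3) with a compact convex set satisfying $\theta^*\in S_{t-1}\subseteq E_{t-1}$. Hence
$$x_t^\top\theta^*\le\phi(a_t^*)^\top\theta^*\le\max_{\theta\in S_{t-1}}\phi(a_t^*)^\top\theta\le\max_{\theta\in S_{t-1}}x_t^\top\theta.$$
By convexity, some $\theta_t\in S_{t-1}$ has $x_t^\top\theta_t=\phi(a_t^*)^\top\theta^*$. Thus

$$
\theta_t,\theta^*\in E_{t-1},\qquad x_t^\top(\theta_t-\theta^*)=\Delta_t. \tag{6}
$$

By App. B, the values of $x_t^\top\theta$ on $E_{t-1}$ form an interval of length $2R_{\mathrm{AMM},t-1}\|V_{t-1}^{-1/2}x_t\|$. This proves (a).

For (b), let $\rho$ be the maximum appearing in the statement, and put $u=(\theta_t-\theta^*)/(2\rho)$. By (6) and $0\le\Delta_t\le2C$,

$$
z_t:=x_t^\top u=\frac{\Delta_t}{2\rho}\in[0,1]. \tag{7}
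$$

The parallelogram law, followed by (6) and (5), gives

$$
\|\Phi_{t-1}u\|^2+\alpha\|u\|^2
=\frac1{\rho^2}\left[\frac{F_{t-1}(\theta_t)+F_{t-1}(\theta^*)}2-F_{t-1}\Big(\frac{\theta_t+\theta^*}2\Big)\right]
\le\frac{R_{\mathrm{AMM},t-1}^2}{\rho^2}\le1. \tag{8}
$$

Let $e_t$ be the last coordinate vector of $\mathbb R^t$. Apply (1) with $y=(1+z_t^2)e_t$ and $\theta=z_tu$. By (7), $y-\Phi_t\theta=(-z_t\Phi_{t-1}u,\ 1)$, so (8) yields

$$
(1+z_t^2)^2\,e_t^\top K_t^{-1}e_t\ \le\ 1+z_t^2\big(\|\Phi_{t-1}u\|^2+\alpha\|u\|^2\big)\ \le\ 1+z_t^2. \tag{9}
$$

Deleting the last row and column of $K_t$ leaves $K_{t-1}$. By Cramer's rule, $e_t^\top K_t^{-1}e_t=\det K_{t-1}/\det K_t$. Therefore (9) gives

$$
\frac{\det K_t}{\det K_{t-1}}\ \ge\ 1+z_t^2\ \ge\ 2^{z_t^2}, \tag{10}
$$

where $2^s\le1+s$ on $[0,1]$ by convexity. Multiplying over $t\le T$, we obtain $\sum_tz_t^2\le\log_2\det K_T$. By the Cauchy–Schwarz inequality,
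$$\Delta_{1:T}=2\rho\sum_{t\le T}z_t\le2\rho\sqrt{T\log_2\det K_T}.\qquad∎$$

### C.2 Data-Independent Regret Bounds

The positive semi-definite matrix $\Phi_t\Phi_t^\top$ has at most $d$ non-zero eigenvalues, and their sum is at most $tL^2$. Pad them with zeros to a list $\nu_1,\dots,\nu_d$. For every $\alpha>0$, the AM–GM inequality gives

$$
\ln\det(I+\Phi_t\Phi_t^\top/\alpha)=\sum_{i=1}^d\ln(1+\nu_i/\alpha)\le G_t(\alpha). \tag{11}
$$

*Proof of Theorem 7.6.* Here $\mu_t=0$ and $J_t=K_t$. Inequality (1) with $y=\mathbf r_t$ gives $\mathbf r_t^\top K_t^{-1}\mathbf r_t\le\min F_t$. By (4) and (11),

$$
R_{\mathrm{MM},t}^2\le\min F_t+\sigma^2G_t(\alpha)+2\sigma^2\ln\tfrac1\delta. \tag{12}
$$

Substituting into (5) and using $\alpha=\sigma^2/c$, we get
$$R_{\mathrm{AMM},t}^2\le\sigma^2\big(G_T(\alpha)+B^2/c+2\ln\tfrac1\delta\big)\qquad\text{for all }t\le T.$$
Insert this bound and $\log_2\det K_T\le G_T(\alpha)/\ln2$ into Theorem 7.5(b). The result holds for all $T$ on the event of Corollary 5.2, which has probability at least $1-\delta$. ∎

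*Proof of Theorem 7.7.* Now $\mu_t=\Phi_t\theta_0$ and $J_t=I+\Phi_t\Phi_t^\top/\beta$. Apply (1), with $\beta$ in place of $\alpha$, to $y=\mathbf r_t-\Phi_t\theta_0$ and $\theta=\theta^*-\theta_0$. Together with (4) and (11), this gives
$$R_{\mathrm{MM},t}^2\le\|\boldsymbol\epsilon_t\|^2+\beta\|\theta^*-\theta_0\|^2+\sigma^2G_t(\beta)+2\sigma^2\ln\tfrac1\delta.$$

Corollary 5.2 holds for any action rule, so it also applies to the auxiliary mixtures $\mathcal N(0,(\sigma^2/\alpha)\Phi_t\Phi_t^\top)$, whose radius obeys (12). Hence, with probability at least $1-\delta$, for all $t\ge0$,
$$\|\boldsymbol\epsilon_t\|^2\le\min F_t+\sigma^2G_t(\alpha)+2\sigma^2\ln\tfrac1\delta.$$

Combining the last two displays with (5) gives $R_{\mathrm{AMM},t}^2\le U_t^2$. Since $U_t$ is non-decreasing in $t$, the claim follows from Theorem 7.5(b), inequality (11) and a union bound over the two events. ∎
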